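# Worst-case asymptotic coverage for relative hazard and pure risk from weight-calibrated case-cohort data when a covariate is imputed from weak proxies

Claude

*Autonomous unpublished manuscript*

Short title: Weight-calibrated case-cohort inference with weak proxies

**ABSTRACT**

Case-cohort weights can be calibrated on the influences from a Cox model fitted to imputed cohort data. Etievant and Gail gave variance estimates for the resulting log relative hazards and pure risks, and poor imputation is generally thought to cost only efficiency. We determine how far this inference extends when one phase-two covariate is imputed by weighted linear regression on $r$ proxies, assuming bounded covariates and nondegeneracy conditions. The Wald interval is asymptotically valid if $r=1$, or if the vector of proxy coefficients is of larger order than $n^{-1/2}$, where $n$ is the cohort size. In general, the interval with critical value $z$ has asymptotic coverage at least $\Pr(\chi^2_r\le z^2)$, and we construct populations showing that this bound is sharp. A nominal 95% interval can have coverage near 85% with two proxies, 43% with five and 5% with ten, although the Cox model and the imputation regression are correctly specified. An unstratified example shows asymptotic bias of order $n^{-1/2}$ for every $r\ge2$. Nominal asymptotic coverage is restored by using all $r$ proxies in the calibration, or by randomizing their combination. Finally, any asymptotically nonrandom rule that reduces the proxies to fewer than $r$ linear combinations must lose all the linear predictive value of strong proxies along some sequence of populations.

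Keywords: case-cohort, weight calibration, influence functions, weak proxies, two-phase sampling.

## 1. INTRODUCTION

In the case-cohort design of Prentice [1], expensive covariates are measured only on cases and on a random subcohort, which may be stratified [2]. Breslow et al. [3] recovered information from the rest of the cohort by imputing these covariates, fitting a Cox model to the imputed data, and calibrating the design weights on its influences. Shin et al. [4] added an auxiliary variable for pure risk. Etievant and Gail [5] combined these methods, derived a variance estimate that reflects both phases of sampling, and provided software [6]. Normal limits were established by Breslow and Wellner [7] for design weights and by Saegusa and Wellner [8] for calibration on fixed auxiliary variables. Kluger and Bates [9] recently obtained normal limits for a raking-type estimator in multiwave designs.

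A main attraction of calibration is that its validity is not supposed to depend on the quality of the imputation [5, Section 9; 10]. Lumley [11] described the gain as a "free lunch" in large samples. Etievant and Gail cautioned against the "robust" variance when proxies are weak and recommended their own estimate. However, the weakened proxy in their simulations still had correlation 0.64 with the covariate.

We study proxies of arbitrary strength, for one covariate imputed by linear regression. Rescaling a covariate does not change a Cox fit, so the calibration on influences depends only on the *direction* of the estimated proxy coefficients. With weak proxies this direction stays random in large samples, and it is determined by the same subcohort whose weights are being calibrated. Under the conditions of Section 3.2, the worst-case limit of the squared Wald statistic is exactly $\chi^2_r$ rather than $\chi^2_1$. To our knowledge, neither this failure nor its extent has been described before.

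We borrow the use of coefficients of order $n^{-1/2}$ from the weak-instrument theory of Staiger and Stock [12]. There the target itself is weakly identified. Here it is well identified, and the irregularity comes from the calibration. Our bound also resembles the Scheffé bound for inference after selection [13], which applies when the candidate statistics span $r$ dimensions. Our candidates may span any number of dimensions, and only the vector that selects among them is $r$-dimensional.

Section 2 gives notation and Section 3 gives an expansion of the calibrated estimates. Section 4 contains the lower bound on coverage and Section 5 the examples. Section 6 treats remedies, and Section 7 discusses scope. Proofs are in the Appendices.

## 2. NOTATION

Each subject has a scalar phase-two covariate $X$, phase-one covariates $Z$ (possibly none), proxies $V\in\mathbb R^r$ and a stratum $W\in\{1,\dots,J\}$. We put $\boldsymbol X=(X,Z')'$. The event time is $T$ and the censoring time is $C\le\tau$, on the time-on-study scale. Let $\tilde T=\min(T,C)$, $D=I(T\le C)$ and $Y(t)=I(\tilde T\ge t)$. Given $(X,Z,V,W,C)$, the hazard of $T$ is $\lambda_0(t)\exp(\beta'\boldsymbol X)$, with cumulative baseline hazard $\Lambda_0$.

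For a fixed interval $(\tau_1,\tau_2]\subset(0,\tau]$ and profile $x$, the pure risk is $\pi=1-\exp(-e^{\beta'x}\Lambda)$, where $\Lambda=\Lambda_0(\tau_2)-\Lambda_0(\tau_1)$. The follow-up time in this interval is $L=\int_{\tau_1}^{\tau_2}Y(t)\,dt$. The target $\theta$ is $\pi$ or a component of $\beta$.

From the $n^{(j)}$ cohort members in stratum $j$ we draw $m^{(j)}=\lceil f_jn^{(j)}\rceil$ without replacement, independently across strata, for fixed $f_j\in(0,1]$. The indicator $\xi_i$ equals 1 for cases and subcohort members. The design weight $w_i$ is 1 for a case and $n^{(j)}/m^{(j)}$ for a non-case in stratum $j$.

We write $Qg=\int g\,dQ$. The measures $\mathbb P_n$, $\mathbb P_n^w$ and $\mathbb P_n^*$ give subject $i$ mass $1/n$, $\xi_iw_i/n$ and $\xi_iw_i\exp(\hat\eta'A_i)/n$. Calibrating on auxiliary variables $A$ means choosing $\hat\eta$ so that $\mathbb P_n^*A=\mathbb P_nA$.

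For a covariate vector $R$, a coefficient $b$ and a measure $Q$, define

$$s_0(t)=Q\{Y(t)e^{b'R}\},\qquad \bar R(t)=\frac{Q\{Y(t)e^{b'R}R\}}{s_0(t)},\qquad F(t)=Q\{D\,I(\tilde T\le t)\}.$$

The log partial likelihood is $\ell_R(b;Q)=Q[D\{b'R-\log s_0(\tilde T)\}]$. At its maximizer, the score residual is

$$\rho_R=D\{R-\bar R(\tilde T)\}-e^{b'R}\int_0^{\tilde T}\{R-\bar R(t)\}\frac{dF(t)}{s_0(t)}.\tag{1}$$

The influences on the fitted coefficients are an invertible linear transformation of $\rho_R$.

## 3. CALIBRATION WITH AN IMPUTED COVARIATE

### 3.1. Estimation of relative hazard and pure risk

The procedure of [5, Section 4], which is the default construction of auxiliary variables in [6], has four steps.

1. Regress $X$ on $(1,Z,V)$ by least squares with weights $\xi_iw_i$. Let $\hat\alpha$ be the coefficient of $V$ and $\hat X$ the fitted value.
2. Fit a Cox model with covariates $(\hat X,Z)$ to the whole cohort and compute its influences.
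3. Calibrate on 1 and these influences. Let $\check\beta$ maximize $\ell_{\boldsymbol X}(\cdot;\mathbb P_n^*)$, and form the variable $L\exp\{(\hat X,Z')\check\beta\}$.
4. Calibrate the design weights again, with this variable added. Let $\hat\beta$ maximize $\ell_{\boldsymbol X}(\cdot;\mathbb P_n^*)$. Estimate $\pi$ from $\hat\beta$ and $\hat\Lambda=\mathbb P_n\{D\,I(\tau_1<\tilde T\le\tau_2)/\hat s_0(\tilde T)\}$, where $\hat s_0$ is computed from $\hat\beta$ and $\mathbb P_n^*$.

Calibration depends only on the linear span of the auxiliary variables. If $\hat\alpha\ne0$, then $(\hat X,Z)$ is an invertible affine transformation of $(\hat u'V,Z)$, where

$$\hat u=\hat\alpha/|\hat\alpha|.$$

Thus step 2 amounts to fitting the covariates $(\hat u'V,Z)$, however small $\hat\alpha$ is.

### 3.2. Influence functions

To include weak proxies, we let the population depend on $n$. The number $r$ is fixed.

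**Condition 1.** The cohort is an independent sample from $P_n$, and $P_n\to P$ in total variation. All these laws obey the Cox model of Section 2, with $(X,Z,V)$ in a fixed bounded set. Also $P(\tilde T=\tau)>0$ and $\nu_j=P(W=j)>0$ for every $j$.

A fixed population is the case $P_n=P$. We write $\theta_n$ and $\alpha_n$ for the target and the population regression coefficient of $V$ under $P_n$. Population quantities without a subscript $n$ refer to $P$.

Let $X^\circ$ be the linear projection of $X$ on $(1,Z,V)$, and let $\tilde V$ be the residual from projecting $V$ on $(1,Z)$. The influence function for $\hat\alpha$ is $\varphi=(P\tilde V\tilde V')^{-1}\tilde V(X-X^\circ)$. For a unit vector $u$, the limiting auxiliary variables are

$$A_u=\big(1,\ \rho_{(u'V,Z)}',\ L\exp\{(X^\circ,Z')\beta\}\big)'.$$

Let $\Pi_u$ be the $L_2(P)$ projection on their span. Note that $\Pi_{-u}=\Pi_u$.

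**Condition 2.** The matrix $\int_0^\tau\operatorname{var}(R\mid\tilde T\ge t)\,d\Lambda_0(t)$ is nonsingular for $R=\boldsymbol X$ and for $R=(V',Z')'$. The matrices $P\varphi\varphi'$ and $PA_uA_u'$, for all unit $u$, are nonsingular. Finally, $\Lambda>0$.

Neither condition requires the proxies to predict $X$.

Let $\mathcal I$ be minus the Hessian of $\ell_{\boldsymbol X}(\cdot;P)$ at $\beta$. We write the complete-cohort influence function for $\theta$ as $\psi_0+\psi$, where $\psi_0$ comes from the unweighted numerator of $\hat\Lambda$. For a component of $\beta$, $\psi_0=0$ and $\psi$ is that component of $\mathcal I^{-1}\rho_{\boldsymbol X}$. For pure risk,

$$\begin{aligned}\psi_0&=(1-\pi)e^{\beta'x}\,D\,I(\tau_1<\tilde T\le\tau_2)/s_0(\tilde T),\\ \psi&=(1-\pi)e^{\beta'x}\int_{\tau_1}^{\tau_2}\Big[\{x-\bar{\boldsymbol X}(t)\}'\mathcal I^{-1}\rho_{\boldsymbol X}-\frac{Y(t)e^{\beta'\boldsymbol X}}{s_0(t)}\Big]d\Lambda_0(t).\end{aligned}\tag{2}$$

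### 3.3. Variance decomposition and estimation

The phase-one and phase-two errors are $G_{1n}=\sqrt n(\mathbb P_n-P_n)$ and $G_{2n}=\sqrt n(\mathbb P_n^w-\mathbb P_n)$. Their limits $G_1$ and $G_2$ are independent centered Gaussian processes, linear in $g$, with

$$\operatorname{var}(G_1g)=\operatorname{var}(g),\qquad \operatorname{var}(G_2g)=\sum_j\nu_j(f_j^{-1}-1)\operatorname{var}\{(1-D)g\mid W=j\}.\tag{3}$$

Define

$$S(u)=G_1(\psi_0+\psi)+G_2(\psi-\Pi_u\psi),\qquad\sigma^2(u)=\operatorname{var}S(u),\qquad\zeta=(G_1+G_2)\varphi,$$

and define $S_n(u)$ in the same way from $G_{1n}$ and $G_{2n}$. Let $\hat v$ be the variance estimate in Equation (18) of [5], which we write out in Appendix A.4. The Wald statistic is $t_n=(\hat\theta-\theta_n)/\hat v^{1/2}$.

**Theorem 1.** *Under Conditions 1 and 2,*

$$\sqrt n(\hat\theta-\theta_n)=S_n(\hat u)+o_p(1),\qquad n\hat v=\sigma^2(\hat u)+o_p(1).\tag{4}$$

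*This remains true if step 2 uses $(\hat u'V,Z)$ with any other random unit vector $\hat u$. The function $\sigma$ is continuous and positive, and $S$ has continuous paths. The pair $\{S_n,\sqrt n(\hat\alpha-\alpha_n)\}$ converges in distribution to $(S,\zeta)$, with the uniform norm on the first component.*

The estimates are therefore root-$n$ consistent whatever the strength of the proxies. However, $\hat v$ estimates the variance that would apply if the direction $\hat u$ had been chosen in advance.

## 4. LOWER BOUND ON COVERAGE

If $\sqrt n\,\alpha_n\to a\in\mathbb R^r$, Theorem 1 gives

$$\sqrt n(\hat\theta-\theta_n)\Rightarrow S(U),\qquad t_n\Rightarrow\frac{S(U)}{\sigma(U)},\qquad U=\frac{a+\zeta}{|a+\zeta|}.\tag{5}$$

In general $U$ and $S$ are dependent. The following inequality limits the effect of this dependence.

**Lemma 1.** *Let $\zeta$ be a centered Gaussian vector in $\mathbb R^r$ with nonsingular covariance. Let $S^\circ$ be a continuous process on the unit sphere, jointly Gaussian with $\zeta$, such that $S^\circ(u)=S^\circ(-u)$ is standard normal for every $u$. Then, for every $a\in\mathbb R^r$ and $z>0$, with $U$ as in (5),*

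$$\Pr\{|S^\circ(U)|\le z\}\ge\Pr(\chi_r^2\le z^2).$$

**Theorem 2.** *Under Conditions 1 and 2, for every $z>0$,*

$$\liminf_{n\to\infty}\Pr(|t_n|\le z)\ge\Pr(\chi_r^2\le z^2).\tag{6}$$

*If in addition $r=1$ or $\sqrt n|\alpha_n|\to\infty$, then $t_n\Rightarrow N(0,1)$.*

Theorem 3 below shows that the right side of (6) is the exact infimum over the populations and designs allowed by these conditions. Hence the smallest constant critical value that guarantees 95% asymptotic coverage is the square root of the 95th percentile of $\chi_r^2$ (Table 1).

| Number of proxies $r$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| Worst-case coverage with $z=1.96$ | 0.95 | 0.85 | 0.72 | 0.57 | 0.43 | 0.05 |
| Smallest valid critical value | 1.96 | 2.45 | 2.80 | 3.08 | 3.33 | 4.28 |

Table 1- Worst-case asymptotic behavior of the Wald interval under Conditions 1 and 2. A categorical proxy contributes one to $r$ for each of its indicator variables.

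## 5. EXAMPLES

### 5.1. Common features

In both examples there is no $Z$, and $T$ is independent of $(X,V,W,C)$, with $\Pr(T>t)=1/t$ for $t\ge1$. Thus $\beta=0$. The censoring time is either 1 or $\tau>1$, and $1\le\tau_1<\tau_2\le\tau$.

Under $P$, the vector $V$ is uniform on $\{-1,1\}^r$ and independent of $X$, and $EX=0$. Moreover $E(V\mid C)=0$, and $(V_2,\dots,V_r)$ is independent of all other variables. Put

$$M=D-\log\tilde T,\qquad d=P(D=1),\qquad\mu=E(X\mid C=\tau),\qquad c=E(XV_1\mid C=\tau).$$

We shall have $c\ne0$. The first proxy is thus unrelated to $X$ in the cohort, but related to it among those at risk when events occur.

Appendix C.1 verifies Condition 2 and shows that $\zeta=(G_1+G_2)(XV)$ and

$$S(u)=S_0-kc\,u_1u'H,\tag{7}$$

where $H=G_2(VM)$ and $S_0=G_1(\psi_0+\psi)+kG_2\{(X-\mu)M\}$. Here $k=\mathcal I^{-1}$ for the log relative hazard, and $k=(1-\pi)(x-\mu)\Lambda\,\mathcal I^{-1}$ for pure risk.

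### 5.2. Populations that approach the bound

Fix $K>0$ and put $\tau=1+1/K$. For $0<\epsilon<1$, assign subjects to the groups in Table 2 independently of $V$. Take $f_j=K\,P(D=1\mid W=j)/P(D=0\mid W=j)$, so that each stratum supplies asymptotically $K$ non-cases per case. This is the allocation principle used in the simulations of [5].

| Probability | $X$ | $C$ | Stratum |
|---|---|---|---|
| $1-\epsilon$ | 0 | 1 | 1 |
| $\epsilon/4$ | 1 | $\tau$ | 1 |
| $\epsilon/8$ | 3 | $\tau$ if $V_1=1$, otherwise 1 | 2 |
| $\epsilon/8$ | −1 | $\tau$ if $V_1=-1$, otherwise 1 | 2 |
| $\epsilon/2$ | −1 | 1 | 2 |

Table 2- A population with $EX=0$, $P(C=\tau)=3\epsilon/8$, $\mu=1$ and $c=2/3$.

**Theorem 3.** *Let $P_n=P$ be the population in Table 2. Let $\theta$ be $\beta$, or the pure risk at any $x\ne1$. For every $r\ge1$, $K>0$ and $z>0$,*

$$\lim_{\epsilon\to0}\ \limsup_{n\to\infty}\Pr(|t_n|\le z)=\Pr(\chi^2_r\le z^2).$$

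For each $\epsilon$ the population is fixed, and both the Cox model and the regression of $X$ on $V$ are correct. For small $\epsilon$, the reported standard error is approximately the true one multiplied by $|U_1|$, where $U$ is uniform on the sphere. Because $\beta=0$, a nominal 5% test of no association can have asymptotic size near 57% with five proxies.

### 5.3. Bias without stratification

Now take one stratum, any sampling fraction $f\in(0,1)$ and any $\tau>1$. Let $X\in\{-1,1\}$, with

$$\Pr(X=1\mid V)=\tfrac12(1+\alpha'V),\qquad\Pr(C=\tau\mid X,V)=\tfrac14(2+X+XV_1).\tag{8}$$

The linear imputation model is correct, because $E(X\mid V)=\alpha'V$. Let $P_n$ have $\alpha_n=a_1e_1/\sqrt n$, where $a_1>0$ and $e_1$ is the first coordinate vector. The limit $P$ has $\alpha=0$ and $\mu=c=1/2$. Put

$$\gamma=(f^{-1}-1)\frac{\log\tau}{4\tau},\qquad\omega^2=1+(f^{-1}-1)(1-d).$$

**Theorem 4.** *In this example, let $r\ge2$, and let $\theta$ be $\beta$ or the pure risk at any $x\ne1/2$. The limiting distribution of $\sqrt n(\hat\theta-\theta_n)$ has mean*

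$$E\,S(U)=\frac{k\gamma}{2}(r-1)\,E\frac{a_1+\zeta_1}{|a_1e_1+\zeta|^2}\ne0.\tag{9}$$

*If $a_1=\omega\sqrt r$, then $S(U)/\sqrt r\to k\gamma/(4\omega)$ in probability as $r\to\infty$, and for every $z>0$,*

$$\lim_{r\to\infty}\ \limsup_{n\to\infty}\Pr(|t_n|\le z)=0.$$

Bias thus persists at every finite positive value of $\sqrt n|\alpha_n|$. With many weak proxies, severe undercoverage needs neither rare subgroups nor large weights.

## 6. RESTORING NOMINAL COVERAGE

### 6.1. Two modifications of the auxiliary variables

Both modifications change only the covariates in step 2.

(*a*) Use $(V,Z)$, so that each proxy has its own influence.

(*b*) Use $\{(\hat\alpha+n^{-1/4}N)'V,\ Z\}$, where $N$ is a standard normal vector in $\mathbb R^r$, drawn independently of the data.

Calibration on a model fitted directly to error-prone variables, as in (*a*), was used by Oh et al. [14]. Adding noise to weaken a selection effect, as in (*b*), is familiar from selective inference [15].

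**Theorem 5.** *Assume Conditions 1 and 2. For (a), assume also that the enlarged vector of limiting auxiliary variables has a nonsingular second moment matrix. With either modification, $t_n\Rightarrow N(0,1)$, whatever the size of $\alpha_n$. If $\alpha_n\to\alpha\ne0$, modification (b) changes $\hat\theta$ by only $o_p(n^{-1/2})$.*

### 6.2. A lower bound on the number of proxy combinations

Modification (*a*) uses more auxiliary variables, and (*b*) leaves them random. One might hope to avoid both features by shrinking $\hat\alpha$, selecting proxies, or reverting to a default proxy after a preliminary test.

Consider any rule, possibly randomized, that retains a fixed number $q$ of linearly independent combinations of $V$. Let $\hat\Gamma_n$ be the $r\times r$ orthogonal projection on the span of their coefficient vectors. Fix the sampling fractions, and let $\{P_\alpha:|\alpha|\le a_0\}$, with $a_0>0$, be a family of populations that is continuous in total variation. We call the rule *stable* if, for every sequence $\alpha_n$ in this ball, there are nonrandom matrices $\Gamma_n$ such that $\hat\Gamma_n-\Gamma_n\to0$ in probability under $P_{\alpha_n}$. Stability is the usual reason for treating estimated auxiliary variables as fixed.

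**Theorem 6.** *If $q<r$ and the rule is stable, then there is a sequence with $|\alpha_n|=a_0$ such that $\hat\Gamma_n\alpha_n\to0$ in probability under $P_{\alpha_n}$.*

For example, take the family (8) with $a_0=1/(2\sqrt r)$, in which $\operatorname{cov}(V,X)=\alpha$. Along the sequence in Theorem 6, the proxies keep multiple correlation $a_0$ with $X$, yet every retained combination becomes uncorrelated with $X$. A stable rule that always keeps some of the predictive value of strong proxies must therefore retain all $r$ dimensions.

## 7. DISCUSSION

For one covariate imputed by linear regression, the inference of Etievant and Gail extends to a single proxy of any strength, and to several proxies whose coefficient vector is large relative to $n^{-1/2}$. Our results thus support analyses with good proxies, such as their analysis of the Golestan cohort. Without a condition on proxy strength, (6) is the best possible guarantee.

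Weakness alone does not cause undercoverage. If $V$ is independent of all other variables, its score residual is orthogonal to $\psi$ and to the other auxiliary variables. Then $\Pi_u\psi$ does not depend on $u$, and Theorem 1 gives a normal limit. Simulations with pure-noise proxies would therefore not reveal the problem. The population in Table 2 is deliberately extreme, and Table 1 should not be read as typical performance. When the proxies are few and of doubtful value, modification (*a*) is simple, and the software already accepts user-supplied auxiliary variables [6].

Our results are asymptotic. They do not cover logistic imputation, delayed entry, missing phase-two data or several phase-two covariates. In the last case the random direction becomes a random subspace, and we do not know the exact worst-case coverage.

## APPENDIX A   EXPANSION OF THE CALIBRATED ESTIMATES

We prove Theorem 1. Random quantities converge in probability unless stated otherwise.

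### A.1 Phase-one and phase-two errors

Write $R_0=(X,Z',V')'$. For an integer $p$, let $\mathcal F_p$ consist of sums of at most $p$ functions

$$h(\tilde T)\,D^i\,I(W=j)\,m(R_0)\exp(b'R_0).$$

Here $h$ has supremum norm and total variation at most $p$, $i\in\{0,1\}$, $m$ is a monomial of degree at most $p$, and $|b|\le p$. We call a sequence of random functions *tame* if its components lie in some fixed $\mathcal F_p$ with probability tending to one. Sums and products of tame functions are tame.

**Lemma 2.** *Under Condition 1, $(G_{1n},G_{2n})\Rightarrow(G_1,G_2)$ in $\ell^\infty(\mathcal F_p)^2$, and the limits have $L_2(P)$-continuous paths. In particular, both processes are uniformly $O_p(1)$, and both are $o_p(1)$ at any tame $\hat g$ with $\|\hat g\|_\infty\to0$.*

*Proof.* For a fixed population, this type of result is due to [7]. Uniformly bounded monotone functions have $L_2(Q)$ entropy $O(1/\delta)$ at scale $\delta$, uniformly in $Q$ [16, Theorem 2.7.5]. The same therefore holds for $\mathcal F_p$. A bounded, pointwise measurable class with finite uniform entropy integral satisfies the empirical central limit theorem along sequences converging in total variation [16, Section 2.8.3]. This deals with $G_{1n}$.

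If $\iota_i$ indicates membership of the subcohort, then

$$G_{2n}g=n^{-1/2}\sum_j\sum_{i:W_i=j}\big(\iota_in^{(j)}/m^{(j)}-1\big)(1-D_i)g_i.$$

Condition on the cohort. The values $g_i$ are bounded, and their stratum variances and the sampling fractions converge. The central limit theorem for sampling without replacement [17] gives finite-dimensional convergence with variance (3). The limit does not depend on the cohort, so $G_2$ is independent of $G_1$.

The $\iota_i$ are negatively associated [18]. Separating positive and negative coefficients $a_i$, and applying the Cauchy-Schwarz inequality and Hoeffding's lemma, gives

$$E\exp\Big\{\sum a_i(\iota_i-E\iota_i)\Big\}\le\exp\Big(\sum a_i^2/4\Big).$$

Thus $G_{2n}$ is conditionally sub-Gaussian for a constant multiple of the $L_2(\mathbb P_n)$ distance. That distance converges uniformly on $\mathcal F_p$ to the $L_2(P)$ distance. The entropy-integral bound for sub-Gaussian processes [16, Corollary 2.2.8] now gives asymptotic equicontinuity. ∎

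### A.2 Auxiliary variables and calibrated weights

The coefficients in step 1 are smooth functions of finitely many weighted moments. Hence $\|\hat X-X^\circ\|_\infty\to0$ and

$$\sqrt n(\hat\alpha-\alpha_n)=(G_{1n}+G_{2n})\varphi+o_p(1).\tag{A1}$$

Let $R$ be $\boldsymbol X$ or $(V',Z')'$. By Condition 2, $\ell_R(\cdot;P)$ has a negative definite Hessian everywhere. Along the ray through $b\ne0$, its limiting slope is

$$\int\big\{E(b'R\mid D=1,\tilde T=t)-\operatorname{ess\,sup}(b'R\mid\tilde T\ge t)\big\}\,dF(t).$$

The law of $R$ among cases at $t$ is equivalent to its law among those at risk, so this slope is negative by Condition 2. The upper level sets are therefore compact. There is a unique maximizer on each linear subspace, and it varies continuously with the subspace.

By Lemma 2, the concave function $\ell_R(\cdot;\mathbb P_n)$ converges to $\ell_R(\cdot;P)$ uniformly on compact sets. Choose a ball centered at zero on whose boundary $\ell_R(\cdot;P)<\ell_R(0;P)-1$. With probability tending to one, it contains all empirical subspace maximizers. Strong concavity on this ball shows that they converge uniformly over subspaces.

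The model with covariates $(u'V,Z)$ corresponds to one such subspace. Its fitted $s_0$ and $\bar R$ therefore converge uniformly in $(u,t)$. They have uniformly bounded variation in $t$, and $s_0$ is bounded away from zero. The time integrals in (1) are built from averages of $D\,I(\tilde T\le t)h(\tilde T)$, with $h$ tame and uniformly convergent. Consequently the fitted residual is tame and differs from $\rho_{(\hat u'V,Z)}$ by $o_p(1)$ in supremum norm, for any random $\hat u$. Also, $u\mapsto A_u$ is continuous in supremum norm.

Suppose now that $\hat A$ is tame and $\|\hat A-A_{\hat u}\|_\infty\to0$. The multiplier $\hat\eta$ minimizes the convex function

$$\mathbb P_n^w\exp(\eta'\hat A)-\eta'\mathbb P_n\hat A.$$

Its gradient at zero is $n^{-1/2}G_{2n}\hat A$. On $|\eta|\le1$, its Hessian is at least a positive constant times $\mathbb P_n^w\hat A\hat A'=PA_{\hat u}A_{\hat u}'+o_p(1)$. The eigenvalues of $PA_uA_u'$ are bounded away from zero, by continuity and compactness. Thus $\hat\eta$ exists with probability tending to one and is $O_p(n^{-1/2})$.

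Substituting $\exp(\hat\eta'\hat A)=1+\hat\eta'\hat A+O_p(n^{-1})$ in the calibration equation gives

$$\sqrt n\,\hat\eta=-(PA_{\hat u}A_{\hat u}')^{-1}G_{2n}A_{\hat u}+o_p(1).$$

The same substitution then gives, uniformly in $g\in\mathcal F_p$,

$$\sqrt n(\mathbb P_n^*-P_n)g=G_{1n}g+G_{2n}(g-\Pi_{\hat u}g)+o_p(1).\tag{A2}$$

Apply this argument first in step 3, with the last component of $A_u$ omitted. It shows that $\ell_{\boldsymbol X}(\cdot;\mathbb P_n^*)$ converges uniformly on compact sets, so $\check\beta\to\beta$. The additional auxiliary variable is then tame and converges uniformly to the last component of $A_u$. Hence (A2) holds in step 4, and $\hat\beta\to\beta$. Likewise $\beta_n\to\beta$.

### A.3 Relative hazard and pure risk

Evaluate $s_0$ and $\bar{\boldsymbol X}$ at $\beta_n$, using a subscript $n$ for $P_n$ and a star for $\mathbb P_n^*$. The score under $P_n$ is zero, and

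$$\bar{\boldsymbol X}^*(t)-\bar{\boldsymbol X}_n(t)=\frac{(\mathbb P_n^*-P_n)[Y(t)e^{\beta_n'\boldsymbol X}\{\boldsymbol X-\bar{\boldsymbol X}_n(t)\}]}{s_0^*(t)}.$$

The calibrated score at $\beta_n$ is therefore exactly $(\mathbb P_n^*-P_n)\hat g$, where

$$\hat g=D\{\boldsymbol X-\bar{\boldsymbol X}^*(\tilde T)\}-e^{\beta_n'\boldsymbol X}\int_0^{\tilde T}\{\boldsymbol X-\bar{\boldsymbol X}_n(t)\}\frac{dF_n(t)}{s_0^*(t)}.$$

This function is tame and converges uniformly to $\rho_{\boldsymbol X}$. The Hessian converges to $-\mathcal I$ uniformly between $\beta_n$ and $\hat\beta$. Hence

$$\hat\beta-\beta_n=(\mathbb P_n^*-P_n)\mathcal I^{-1}\rho_{\boldsymbol X}+o_p(n^{-1/2}).$$

Next,

$$\hat\Lambda-\Lambda_n=(\mathbb P_n-P_n)\frac{D\,I(\tau_1<\tilde T\le\tau_2)}{\hat s_0(\tilde T)}-\int_{\tau_1}^{\tau_2}\frac{\hat s_0-s_{0n}}{\hat s_0s_{0n}}\,dF_n,$$

and, uniformly in $t$,

$$\hat s_0(t)-s_{0n}(t)=(\mathbb P_n^*-P_n)\{Y(t)e^{\hat\beta'\boldsymbol X}\}+s_0(t)\bar{\boldsymbol X}(t)'(\hat\beta-\beta_n)+o_p(n^{-1/2}).$$

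Using $dF=s_0\,d\Lambda_0$ and differentiating $\pi$, we obtain for either target

$$\hat\theta-\theta_n=(\mathbb P_n-P_n)\psi_0+(\mathbb P_n^*-P_n)\psi+o_p(n^{-1/2}).$$

Together with (A2), this proves the first part of (4).

### A.4 Variance estimate

Let $\hat\psi_0$ and $\hat\psi$ be the plug-in versions of $\psi_0$ and $\psi$. The influences $IF^{(1)}$ and $IF^{(2)}$ of [5, Appendix A and Web Appendix D] are $\hat\phi_1/n$ and $\hat\phi_2/n$, where

$$\hat\phi_1=\mathbb P_n^*(\hat\psi\hat A')(\mathbb P_n^*\hat A\hat A')^{-1}\hat A,\qquad\hat\phi_2=\hat\psi_0+e^{\hat\eta'\hat A}(\hat\psi-\hat\phi_1).$$

Substituting the joint sampling probabilities in their Equation (18) gives

$$n\hat v=\frac n{n-1}\big\{\mathbb P_n\hat\phi_1^2+\mathbb P_n^w(2\hat\phi_1\hat\phi_2+\hat\phi_2^2)\big\}+\sum_j\frac{n^{(j)}}n\Big(\frac{n^{(j)}}{m^{(j)}}-1\Big)\hat\sigma_j^2,$$

where $\hat\sigma_j^2$ is the sample variance of $(1-D)\hat\phi_2$ over the subcohort in stratum $j$.

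By the preceding convergences, $\hat\phi_1=\Pi_{\hat u}\psi$ and $\hat\phi_2=\psi_0+\psi-\Pi_{\hat u}\psi$, up to errors that are $o_p(1)$ in supremum norm. Since $P(\psi_0+\psi)=0$ and $(1-D)\psi_0=0$, Lemma 2 gives the second part of (4).

The map $u\mapsto\psi-\Pi_u\psi$ is continuous in supremum norm and takes values in one class $\mathcal F_p$. Lemma 2 and (A1) give the continuity and joint convergence assertions.

Finally, $\sigma^2(u)\ge P(\psi_0+\psi)^2>0$. For a component of $\beta$, this lower bound is a diagonal entry of $\mathcal I^{-1}$. For pure risk, (2) is a sum of two orthogonal martingale integrals, one of which has variance $(1-\pi)^2e^{2\beta'x}\int_{\tau_1}^{\tau_2}d\Lambda_0/s_0>0$. ∎

## APPENDIX B   THE COVERAGE BOUND

### B.1 Proof of Lemma 1

For $r=1$, $S^\circ(U)=S^\circ(1)$ is standard normal. Suppose $r\ge2$. The process depends only on the line through $u$, so after an invertible linear change of coordinates we may assume $\zeta\sim N(0,I_r)$.

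Put $g(u)=\operatorname{cov}\{\zeta,S^\circ(u)\}$. The process $S^\circ(u)-g(u)'\zeta$ is independent of $\zeta$ and has variance $1-|g(u)|^2$. Thus $S^\circ(U)$ has the distribution of

$$t=g(U)'\zeta+\{1-|g(U)|^2\}^{1/2}N,$$

where $N$ is a scalar standard normal variable independent of $\zeta$.

Let $v$ be whichever of $\pm U$ has positive first coordinate, and condition on $v$. This fixes $g=g(U)=g(v)$. Write $\zeta=y+sv$, where $s=v'\zeta$. Because $a+\zeta$ is a multiple of $v$, the component $y=(a'v)v-a$ is also fixed, and it is orthogonal to $v$. By polar coordinates, the conditional density of $s$ on $\mathbb R$ is proportional to

$$|s+a'v|^{r-1}e^{-s^2/2}.$$

Choose $\vartheta$ so that $(g'v,\{1-|g|^2\}^{1/2})$ is a multiple of $(\cos\vartheta,\sin\vartheta)$. The Cauchy-Schwarz inequality gives

$$t^2\le|y|^2+(s\cos\vartheta+N\sin\vartheta)^2.\tag{B1}$$

For $b\ge0$, let $E_\vartheta=\{|s\cos\vartheta+N\sin\vartheta|>b\}$. We claim that $\Pr(E_\vartheta\mid v)\le\Pr(E_0\mid v)$.

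Both events are invariant under $(s,N)\mapsto(-s,-N)$. We may therefore symmetrize the conditional density of $(s,N)$, making it proportional to $h(s)e^{-(s^2+N^2)/2}$, with

$$h(s)=|s+a'v|^{r-1}+|s-a'v|^{r-1}.$$

The function $h$ is even and convex, hence nondecreasing in $|s|$. By rotation invariance, $E_0\setminus E_\vartheta$ and $E_\vartheta\setminus E_0$ have the same standard bivariate normal measure. On the first set $h(s)\ge h(b)$, and on the second $h(s)\le h(b)$. This proves the claim.

Given $v$, the right side of (B1) is thus stochastically no larger than $|y|^2+s^2=|\zeta|^2$. Averaging over $v$ completes the proof, since $|\zeta|^2\sim\chi^2_r$. ∎

### B.2 Proof of Theorem 2

Every subsequence has a further subsequence of one of two types. In the first, $\sqrt n|\alpha_n|\to\infty$ and $\alpha_n/|\alpha_n|\to u_0$. Then $\hat u\to u_0$, and Theorem 1 gives $t_n\Rightarrow S(u_0)/\sigma(u_0)\sim N(0,1)$.

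In the second, $\sqrt n\,\alpha_n\to a$. The covariance of $\zeta$ is at least $P\varphi\varphi'$, so it is nonsingular and (5) holds. Apply Lemma 1 to $S/\sigma$. The portmanteau theorem and continuity of the chi-square distribution give (6). If $r=1$, the limit is again standard normal.

In both types $\Pr(\hat\alpha=0)\to0$, so the definition of the estimate on that event is immaterial. ∎

## APPENDIX C   CALCULATIONS FOR THE EXAMPLES

### C.1 Derivation of Equation (7)

The variable $M$ is the martingale residual. Given $(X,V,W,C)$, it has mean zero and second moment $I(C=\tau)(1-1/\tau)$. Since $E(V\mid T,C)=0$, the population Cox coefficient of $u'V$ is zero for every $u$. Therefore

$$A_u=(1,\ u'VM,\ L)',\qquad\rho_X=(X-\mu)M,\qquad\mathcal I=d\operatorname{var}(X\mid C=\tau),\qquad\varphi=XV.$$

Both $u'VM$ and $(X-\mu)M$ are orthogonal to every function of $(T,C)$, and in particular to 1 and $L$. Also $E(VV'\mid C=\tau)=I_r$, so

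$$P(u'VM)^2=d,\qquad P\{(X-\mu)M\,u'VM\}=dc\,u_1.$$

Hence $\Pi_u\{(X-\mu)M\}=c\,u_1u'VM$. Condition 2 follows from these formulas, because $L$ is not constant, $\operatorname{var}(X\mid C=\tau)>0$ and $P\varphi\varphi'=E(X^2)I_r$.

For $1<t\le\tau$ we have $s_0(t)=P(C=\tau)/t$ and $d\Lambda_0(t)=dt/t$. Thus $\int_{\tau_1}^{\tau_2}Y\,d\Lambda_0/s_0=L/P(C=\tau)$, which lies in the span of $A_u$. For either target, then,

$$\psi-\Pi_u\psi=k\{(X-\mu)M-c\,u_1u'VM\}.$$

This gives (7).

### C.2 Proof of Theorem 3

We have $1-1/\tau=1/(K+1)$, so both sampling fractions are at most one. As $\epsilon\to0$,

$$f_1\sim\frac{K\epsilon}{4(K+1)},\qquad f_2=\frac K{6K+5},\qquad\nu_2=\frac{3\epsilon}4.$$

Let $N_\epsilon=G_2\{V\,I(X=1)\}$. By (3), its covariance is

$$(f_1^{-1}-1)\frac{K\epsilon}{4(K+1)}I_r\longrightarrow I_r.$$

Also by (3), $\operatorname{var}(G_2g)=O(\epsilon)$ for any fixed bounded $g$ that vanishes on the non-cases of stratum 1. On those non-cases,

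$$XV=V\,I(X=1),\qquad VM=-(\log\tau)V\,I(X=1),\qquad(X-1)M=0.$$

Since $\operatorname{var}\{G_1(XV)\}=O(\epsilon)$, it follows that

$$\zeta=N_\epsilon+O(\epsilon^{1/2}),\qquad H=-(\log\tau)N_\epsilon+O(\epsilon^{1/2}),$$

where the remainders are measured in root mean square.

Next, $\mathcal I=\epsilon/\{2(K+1)\}$, so $|k|$ is of exact order $1/\epsilon$. For pure risk this uses $x\ne1$. Since $s_0$ is of order $\epsilon$ on $(1,\tau]$, we have $P(\psi_0+\psi)^2=O(1/\epsilon)$. Hence $\operatorname{var}(S_0/k)=O(\epsilon)$.

By (7), uniformly in $u$,

$$S(u)/k=c(\log\tau)\,u_1u'N_\epsilon+o_p(1),\qquad\sigma(u)/|k|=c(\log\tau)|u_1|+o(1).$$

Here $a=0$ in (5), so $(N_\epsilon,U)\Rightarrow(N,N/|N|)$ with $N\sim N(0,I_r)$. Since $N_1\ne0$ almost surely,

$$|S(U)|/\sigma(U)\Rightarrow|N|\qquad\text{as }\epsilon\to0.$$

For each $\epsilon$, the upper limit over $n$ in the theorem is at most $\Pr\{|S(U)|/\sigma(U)\le z\}$ by (5), and at least $\Pr(\chi_r^2\le z^2)$ by Theorem 2. Let $\epsilon\to0$. ∎

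### C.3 Proof of Theorem 4

On non-cases, $M=-(\log\tau)I(C=\tau)$. Under $P$,

$$E\{(1-D)VM\}=0,\qquad E\{XVV'\,I(C=\tau,D=0)\}=I_r/(4\tau).$$

Equation (3) therefore gives

$$\operatorname{cov}(H,\zeta)=-\gamma I_r,\qquad\operatorname{var}H=2\gamma(\log\tau)I_r,\qquad\operatorname{var}\zeta=\omega^2I_r-(f^{-1}-1)\frac{d^2}4e_1e_1'.$$

Put $y=a_1e_1+\zeta$ and $g(y)=y_1y/|y|^2$. By (7),

$$S(U)=S_0-\tfrac k2H'g(y).$$

The map $g$ is bounded and smooth away from zero. Its derivative is $O(1/|y|)$, which is integrable against a Gaussian density for $r\ge2$. Its divergence is $(r-1)y_1/|y|^2$. Regressing $H$ on $\zeta$ and applying Gaussian integration by parts [19] gives

$$E\{H'g(y)\}=-\gamma E\{\operatorname{div}g(y)\}.$$

This is the equality in (9). The coordinates of $y$ are independent, and the density of $y_1$ is larger at $s$ than at $-s$ for every $s>0$. Hence $E(y_1/|y|^2)>0$.

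Now let $a_1=\omega\sqrt r$. The pairs $(H_l,\zeta_l)$ are independent, and identically distributed for $l\ge2$. Their laws, and that of $S_0$, do not depend on $r$. By the law of large numbers,

$$y_1/\sqrt r\to\omega,\qquad|y|^2/r\to2\omega^2,\qquad y'H/r\to-\gamma.$$

Thus $S(U)/\sqrt r\to k\gamma/(4\omega)$. Meanwhile $\sigma(u)\le\operatorname{sd}(S_0)+|k|\operatorname{sd}(H_1)/2$ for all $u$ and $r$. Hence $|S(U)|/\sigma(U)\to\infty$ in probability, and the coverage statement follows from (5). ∎

## APPENDIX D   MODIFIED AUXILIARY VARIABLES

### D.1 Proof of Theorem 5

For (*a*), Appendix A applies with the whole coefficient space in place of the subspace indexed by $u$. There is then one fixed projection, and (4) gives a standard normal limit for $t_n$.

For (*b*), let $\hat u$ be the direction of $\hat\alpha+n^{-1/4}N$, and let $u_n^\circ$ be the direction of $n^{1/4}\alpha_n+N$. We have $n^{1/4}(\hat\alpha-\alpha_n)\to0$. Because $N$ has a bounded density, $|n^{1/4}\alpha_n+N|^{-1}=O_p(1)$. Therefore $\hat u-u_n^\circ\to0$.

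The vector $u_n^\circ$ is independent of the data and lies in a compact set. Every subsequence thus has a further subsequence along which $t_n\Rightarrow S(U)/\sigma(U)$, with $U$ independent of $S$. Conditioning on $U$ shows that this limit is standard normal.

If $\alpha_n\to\alpha\ne0$, the original and perturbed directions both converge to $\alpha/|\alpha|$. The last assertion follows from (4) and the asymptotic equicontinuity of $S_n$. ∎

### D.2 Proof of Theorem 6

Let $\bar\Gamma_n(\alpha)=E_\alpha\hat\Gamma_n$. For each $n$ this is continuous in $\alpha$, because $\hat\Gamma_n$ is bounded and the law of the data is continuous in total variation. Stability and boundedness give $E_{\alpha_n}\|\hat\Gamma_n-\bar\Gamma_n(\alpha_n)\|\to0$ along every sequence, in operator norm. Hence

$$\delta_n=\sup_{|\alpha|\le a_0}E_\alpha\|\hat\Gamma_n-\bar\Gamma_n(\alpha)\|\to0.$$

Take $n$ large enough that $\delta_n<1/2$. Each $\bar\Gamma_n(\alpha)$ is positive semidefinite and lies within $\delta_n$ of a projection of rank $q$. It therefore has exactly $r-q$ eigenvalues in $[0,\delta_n]$, and the others are at least $1-\delta_n$.

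Because of this gap, the span of the eigenvectors for the small eigenvalues varies continuously with $\alpha$. These subspaces form a vector bundle of rank $r-q\ge1$ over a closed ball, and every such bundle is trivial [20, Chapter 3]. There is thus a continuous unit vector field $v_n(\alpha)$ with $|\bar\Gamma_n(\alpha)v_n(\alpha)|\le\delta_n$.

By Brouwer's theorem, the map $\alpha\mapsto a_0v_n(\alpha)$ of the ball into itself has a fixed point $\alpha_n$. This point satisfies $|\alpha_n|=a_0$ and

$$E_{\alpha_n}|\hat\Gamma_n\alpha_n|\le a_0E_{\alpha_n}\|\hat\Gamma_n-\bar\Gamma_n(\alpha_n)\|+|\bar\Gamma_n(\alpha_n)\alpha_n|\le2a_0\delta_n\to0.$$

∎
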